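# Least Block Orders for the Factorization and BQP Relaxations of Maximum-Entropy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ADMM algorithms of Ponte, Fampa, Lee and Xu for experimental-design relaxations compute an eigendecomposition at every iteration. We determine how far its order can be reduced by reformulating a relaxation with auxiliary variables, semidefinite blocks and log-determinant terms. For the factorization bound with sample size $s$ and covariance rank $k$, where $2\le s<k$, the least block order in the worst case is exactly $s$, whatever the rank. Order $s+1$ is attainable with polynomially many blocks. With polynomially many blocks, there are instances that need order $\Omega(s/\log^2 s)$ even at additive error $1/s$, and instances that need order $\Omega(\sqrt s/\log^2 s)$ at constant additive error. For the BQP bound with a positive-definite covariance matrix of order $n\ge5$ and $2\le s\le n-2$, the least block order of a formulation that retains the matrix variable is exactly $n-1$.

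## 1 Introduction

Given a covariance matrix $C$ of order $n$ and rank $k$, the maximum-entropy sampling problem (MESP) asks for an order-$s$ principal submatrix of greatest determinant. Given $n$ vectors in $\mathbb R^m$, the 0/1 D-optimality problem asks for $s$ of them whose outer products have a sum of greatest determinant. Exact algorithms for both problems use branch-and-bound, and so they solve many convex relaxations; see [FL22].

Ponte, Fampa, Lee and Xu [PFLX] gave ADMM algorithms for four such relaxations. They identify the eigendecomposition in each iteration as a bottleneck [PFLX, §4.1.4]. Its order is their explanation for why the method does well for the factorization bound on low-rank matrices, and why it is not competitive for the linx bound.

That order depends on how the relaxation is written. With auxiliary variables, one large matrix can sometimes be traded for many small blocks, which ADMM then decomposes independently. We ask how small the blocks can be made. The answers are as follows.

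| Relaxation | Order in [PFLX] | Least block order |
|---|---|---|
| natural | $m$ | at most $2$, by [SH15] |
| linx | $n$ | at most $2$, by [SH15] |
| factorization, $s=k$ | $k$ | at most $2$, by [SH15] |
| factorization, $2\le s<k$ | $k$ | **exactly $s$** in the worst case |
| BQP with its matrix variable, $C\succ0$, $n\ge5$, $2\le s\le n-2$ | $n+1$ | **exactly $n-1$** |

So for the factorization bound, the sample size governs the order, and the rank does not. The worst-case order rises to $k-1$ at $s=k-1$, and it falls to at most $2$ at $s=k$.

Our lower bounds apply to reformulations, which may depend arbitrarily on the instance. They are not lower bounds for all algorithms. Our upper bounds concern block order, and we make no claim about running times.

**Brief literature review.** The factorization bound is due to Nikolov [Ni15]; also see [LX24]. The BQP and linx bounds are due to Anstreicher [An18, An20]. Shen and Kılınç-Karzan [SK26] describe the factorization bound through majorization, and that description is our starting point. To our knowledge, all earlier descriptions for $2\le s<k$ use a matrix of order at least $k$, and no lower bound on the order was known. Sagnol and Harman [SH15] showed that the D-criterion needs only second-order cones.

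Fawzi [Fa19] proved that $\mathbb S^3_+$ cannot be represented with blocks of order $2$. Averkov [Av19] introduced the *semidefinite extension degree* and proved that $\mathbb S^r_+$ needs order $r$. We use his Ramsey argument. Fawzi [Fa21] and Song and Parrilo [SP23] bounded the number of small blocks needed to approximate $\mathbb S^r_+$, and we use their hypercontractive estimate. Their theorems do not apply directly here. Our matrix ranges over a polytope, error is measured in the objective, and formulations may contain log-determinants.

Two ideas in our upper bounds have precedents. Scheiderer [Sc25] obtains small blocks by a local analysis and compactness. Blekherman, Dey, Molinaro and Sun [BDMS22] approximate $\mathbb S^r_+$ by randomly sampled principal submatrices. Our random construction instead gives an exact formulation.

**Organization and contributions.** In §2, we define block formulations and prove the version of Averkov's obstruction that we need. In §3 and §4.1, we record what [SH15] gives for the natural and linx bounds. Our main results are in §4.2, on the factorization bound: formulations of orders $s$ and $s+1$ (Theorem 7), an instance that needs order $s$ (Theorem 9), and a lower bound for approximate formulations (Theorem 12). In §4.3, we treat the BQP bound (Theorem 15). In §5, we list what remains open.

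**Notation.** We write $\mathbf e$ for an all-one vector, $\mathbf e_i$ for a unit vector, and $\mathbb S^r_+$ for the positive-semidefinite matrices of order $r$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in non-increasing order, and $A\bullet B:=\operatorname{Tr}(AB)$ for symmetric $A,B$. We write $\operatorname{ldet}$ for $\log\det$, with value $-\infty$ on singular matrices. Projectors are orthogonal. For a subspace $V$, we let $\mathbb S_+(V)$ be the cone of positive-semidefinite matrices with range in $V$. Finally, $P:=\{x\in[0,1]^n:\mathbf e^\top x=s\}$.

## 2 Block formulations

We regard a relaxation as a concave function $f$ that equals $-\infty$ off its feasible region. Consider a problem

$$
\max\Big\{\Phi(w):=a(w)+\sum_{j=1}^N c_j\operatorname{ldet}M_j(w)\ :\ w\in\mathcal L,\ \ M_j(w)\succeq0\ \ (1\le j\le N)\Big\},\tag{1}
$$

together with an affine map $\pi$ to the variables of $f$. Here $\mathcal L$ is an affine space, $a$ is affine, the *blocks* $M_j$ are affine symmetric-matrix-valued maps, and $c_j\ge0$. Terms with $c_j=0$ are omitted from $\Phi$. Linear inequalities are blocks of order $1$.

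We call (1) an *$\varepsilon$-formulation* of $f$ if

1. $\Phi(w)\le f(\pi(w))+\varepsilon$ for every feasible $w$, and
2. whenever $f(x)>-\infty$, some feasible $w$ has $\pi(w)=x$ and $\Phi(w)\ge f(x)-\varepsilon$.

A *formulation* is a $0$-formulation, and its *order* is the greatest order of a block. These conditions survive the addition of linear constraints on $x$, as branching requires.

If ADMM is applied to (1) with the splitting $Z_j=M_j(w)$, then each $Z_j$ is updated by one eigendecomposition of its own order. The update is that of [PFLX, Proposition 1] when $c_j>0$, and it is a projection when $c_j=0$. The $\Gamma$-function terms of [PFLX] are also covered; see Remark 10.

The next lemma is Averkov's argument [Av19], with a limit added.

**Lemma 1.** *Let $\mathcal C:=\pi(\{w\in\mathcal L: M_j(w)\succeq0,\ 1\le j\le N\})$, and let $r\ge1$. Suppose that for every $p>r$ there are affine functions $\ell_S\ge0$ on $\mathcal C$, indexed by the $r$-subsets $S$ of $\{1,\dots,p\}$, and sequences $z_i^\nu\in\mathcal C$ and $\tau_i^\nu>0$, for $1\le i\le p$, such that*

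$$
\sigma(S,i):=\lim_{\nu\to\infty}\tau_i^\nu\,\ell_S(z_i^\nu)
$$

*exists, is finite, and is zero exactly when $i\in S$. Then some block has order at least $r+1$.*

*Proof.* Suppose that all orders are at most $r$. Let $w^\circ$ be a relative interior point of the feasible set. The range of $M_j(w^\circ)$ contains that of $M_j(w)$ for every feasible $w$. Replace $\mathcal L$ by the affine hull of the feasible set, and restrict each block to the range of $M_j(w^\circ)$. The system is now strictly feasible. With $M_0:=1$, semidefinite duality gives matrices $\Psi_j(S)\succeq0$ such that

$$
\ell_S(\pi(w))=\sum_{j=0}^N\Psi_j(S)\bullet M_j(w)\qquad(w\in\mathcal L).
$$

Choose feasible preimages $w_i^\nu$ of $z_i^\nu$. Let $\Pi_j$ project onto the range of $\sum_S\Psi_j(S)$. The matrices $\tau_i^\nu\Pi_jM_j(w_i^\nu)\Pi_j\succeq0$ are bounded, because their inner products with $\sum_S\Psi_j(S)$ are bounded. Along a subsequence they converge to matrices $A_j(i)\succeq0$, and $\sigma(S,i)=\sum_j\Psi_j(S)\bullet A_j(i)$.

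Let $R_j(S):=\sum_{i\in S}\operatorname{range}A_j(i)$. The zeros of $\sigma$ give $R_j(S)\subseteq\ker\Psi_j(S)$. Color $S$ by $(\dim R_j(S))_j$. There are at most $(r+1)^{N+1}$ colors. For large $p$, Ramsey's theorem gives an $(r+1)$-set $U=S\cup\{i\}$ whose $r$-subsets all have the same color.

We claim that $\operatorname{range}A_j(i)\subseteq R_j(S)$ for every $j$. If $\dim R_j(S)=r$, then $R_j(S)$ is the whole space. Otherwise, some $i'\in S$ is redundant in the sum that defines $R_j(S)$. Then $R_j(U\setminus\{i'\})$ contains $R_j(S)$ and has the same dimension, so the two are equal. The claim follows, and it gives $\sigma(S,i)=0$ with $i\notin S$, a contradiction. ∎

## 3 The 0/1 D-optimality Problem

For $A\in\mathbb R^{n\times m}$, the natural bound maximizes $\operatorname{ldet}(A^\top\operatorname{Diag}(x)A)$ over $P$. The following known result gives it a formulation of order $2$.

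**Proposition 2** ([SH15]). *For $a_1,\dots,a_p\in\mathbb R^m$ and $y\in\mathbb R^p_+$, the value $\operatorname{ldet}(\sum_iy_ia_ia_i^\top)$ is the maximum of $\sum_j\log J_{jj}$ over $z_i,t_i\in\mathbb R^m$, subject to*

$$
J=\sum_ia_iz_i^\top\text{ is lower triangular},\qquad
\begin{pmatrix}y_i&z_{ij}\\ z_{ij}&t_{ij}\end{pmatrix}\succeq0,\qquad \sum_it_{ij}\le J_{jj}.
$$

## 4 The Maximum-Entropy Sampling Problem

### 4.1 The linx bound

Up to constants, the linx objective is the log-determinant of

$$
\gamma C\operatorname{Diag}(x)C+\operatorname{Diag}(\mathbf e-x)=\sum_i\gamma x_i\,C_{\cdot i}C_{\cdot i}^\top+\sum_i(1-x_i)\,\mathbf e_i\mathbf e_i^\top .
$$

The coefficients are nonnegative on $P$. So Proposition 2 again gives order $2$, with $O(n^2)$ blocks.

### 4.2 The factorization bound

Write $C=FF^\top$, where $F\in\mathbb R^{n\times k}$ has rank $k\ge s$ and rows $v_1^\top,\dots,v_n^\top$. Let $Z(x):=F^\top\operatorname{Diag}(x)F$. The factorization bound maximizes

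$$
f(x):=\Gamma_s(Z(x)),\qquad x\in P,\tag{DDFact}
$$

where $\Gamma_s$ is defined as follows.

Let $Z\in\mathbb S^k_+$ have rank at least $s$, and put $\lambda_0:=+\infty$. By [Ni15, Lemma 13], there is a unique integer $0\le\iota<s$ with

$$
\lambda_\iota>\delta\ge\lambda_{\iota+1},\qquad\text{where }\ \delta:=\frac1{s-\iota}\sum_{\ell>\iota}\lambda_\ell .
$$

Let $\hat\mu:=(\lambda_1,\dots,\lambda_\iota,\delta,\dots,\delta)\in\mathbb R^s$. Then $\Gamma_s(Z):=\sum_i\log\hat\mu_i$. If $\operatorname{rank}Z<s$, then $\Gamma_s(Z):=-\infty$.

Let $B(Z)$ have the eigenvectors of $Z$ and the eigenvalues $\min\{1,\lambda_\ell/\delta\}$. Let $Q_j$ project onto the first $j$ eigenvectors. Comparing eigenvalues gives

$$
0\preceq B(Z)\preceq I,\qquad\operatorname{Tr}B(Z)=s,\qquad Z=\delta B(Z)+\sum_{j=1}^{s-1}(\hat\mu_j-\hat\mu_{j+1})Q_j.\tag{2}
$$

We have $\Gamma_1=\log\operatorname{Tr}$ and $\Gamma_k=\operatorname{ldet}$, so order $2$ suffices for $s\in\{1,k\}$.

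#### 4.2.1 Formulations with small blocks

For subspaces $V_1,\dots,V_p$ of $\mathbb R^k$, let

$$
\mathcal K:=\sum_i\mathbb S_+(V_i),\qquad\mathcal K^*=\{T:\ u^\top Tu\ge0\text{ for all }u\in V_1\cup\dots\cup V_p\}.
$$

Membership in either cone is expressed by $p$ blocks, of orders $\dim V_i$. The cone $\mathcal K$ is closed, because the trace of a sum bounds each summand. Also, $\mathcal K\subseteq\mathbb S^k_+\subseteq\mathcal K^*$.

We write the majorization description of $\Gamma_s$ in a way that lets $\mathcal K$ replace $\mathbb S^k_+$ in some places, and $\mathcal K^*$ replace it in the others.

**Proposition 3.** *Suppose that $I-Q\in\mathcal K$ for every projector $Q$ of rank at most $s-1$. For $Z\in\mathbb S^k_+$, consider the following problem in $\mu\in\mathbb R^s$ and symmetric $T_1,\dots,T_{s-1}$, where $b_j:=\mu_j-\mu_{j+1}$:*

$$
\begin{aligned}
\max\quad&\textstyle\sum_{i=1}^s\log\mu_i\\
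\text{s.t.}\quad&\mu_1\ge\dots\ge\mu_s\ge0,\qquad\mathbf e^\top\mu=\operatorname{Tr}Z,\\
&\operatorname{Tr}T_j=jb_j,\qquad T_j\in\mathcal K^*,\qquad b_jI-T_j\in\mathcal K\qquad(1\le j<s),\\
&\textstyle\mu_sI+\sum_jT_j-Z\in\mathcal K.
\end{aligned}\tag{3}
$$

*Every feasible point has value at most $\Gamma_s(Z)$. If $\operatorname{rank}Z\ge s$ and $I-B(Z)\in\mathcal K$, then this value is attained.*

*Proof.* For attainment, take $\mu:=\hat\mu$ and $T_j:=b_jQ_j$. By (2), the last matrix in (3) is $\delta(I-B(Z))$, so this point is feasible.

Now take any feasible point. We may assume that $\mu_s>0$. Let $Q$ be a projector of rank $i\le s-1$. From $T_j\preceq b_jI$, we get $Q\bullet T_j\le ib_j$. From $I-Q\in\mathcal K$ and $T_j\in\mathcal K^*$, we get $Q\bullet T_j\le\operatorname{Tr}T_j=jb_j$. Hence

$$
Q\bullet Z\le i\mu_s+\sum_j\min\{i,j\}\,b_j=\mu_1+\dots+\mu_i .
$$

So $\lambda_1+\dots+\lambda_i\le\mu_1+\dots+\mu_i$ for all $i<s$. Taking $i=s-1$ gives $\sum_{\ell\ge s}\lambda_\ell\ge\mu_s>0$, so $\operatorname{rank}Z\ge s$.

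The $i$-th partial sum of $\mu$ is thus at least that of $\hat\mu$ for $i\le\iota$, and the two are equal for $i=s$. On $\iota\le i\le s$, the former is concave in $i$ and the latter is affine. So $\mu$ majorizes $\hat\mu$, and concavity of the logarithm gives $\sum_i\log\mu_i\le\sum_i\log\hat\mu_i$. ∎

It remains to find suitable subspaces. We begin with a small family that does not depend on $F$.

**Lemma 4.** *For $2\le s<k$, there are $O(k^2\log s)$ subspaces of dimension at most $s+1$ such that $I-B\in\mathcal K$ whenever $0\preceq B\preceq I$ and $\operatorname{Tr}B\le s$.*

*Proof.* Each such $B$ is a convex combination of projectors of rank at most $s$. Call a symmetric matrix $T$ *bad* if $(I-Q)\bullet T<0$ for some such projector $Q$. Since $\mathcal K$ is closed, it suffices to choose the subspaces so that $\mathcal K^*$ contains no bad matrix.

Fix a bad $T$ and its projector $Q$. Let $U\in\mathbb R^{k\times(s+1)}$ have independent standard Gaussian entries. Choose a unit vector $y\in\ker(QU)$ as a measurable function of $QU$. Because $(I-Q)U$ is independent of $QU$, the vector $z:=Uy=(I-Q)Uy$ is a centered Gaussian with covariance $I-Q$. So $z^\top Tz$ has negative mean.

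Its centered part has the form $\xi=\sum_ia_i(g_i^2-1)$, with independent standard Gaussians $g_i$. Thus

$$
\mathbb E\xi^4=12\Big(\sum a_i^2\Big)^2+48\sum a_i^4\le15(\mathbb E\xi^2)^2.
$$

Hölder's inequality gives $(\mathbb E|\xi|)^2\ge\mathbb E\xi^2/15$. Cauchy–Schwarz gives $(\mathbb E|\xi|/2)^2\le\Pr(\xi\le0)\,\mathbb E\xi^2$. Hence $\Pr(\xi\le0)\ge1/60$, which also holds when $\xi\equiv0$. So the set $\mathcal R_T:=\{U:U^\top TU\not\succeq0\}$ has probability at least $1/60$.

We use two standard facts.

- A family of sets with $r$ real parameters, defined by a Boolean combination of $b$ polynomial inequalities of degree at most $D$, has VC dimension $O(r\log(2bD))$ [GJ95].
- For such a family, with VC dimension $v\ge1$, and any probability distribution, there are $O(v)$ points that meet every member of probability at least $1/60$. This is the $\varepsilon$-net theorem [HW87, BEHW89].

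The matrix $U^\top TU$ is positive semidefinite exactly when the $s+1$ elementary symmetric functions of its eigenvalues are nonnegative. These are polynomials in $(T,U)$ of degree at most $3(s+1)$. So there are $O(k^2\log s)$ matrices $U_i$ that meet $\mathcal R_T$ for every bad $T$. Take $V_i:=\operatorname{range}U_i$. ∎

To reach order $s$, we use the fact that $F$ has only finitely many rows. We call a symmetric matrix $D$ *diagonally dominant* if $D_{ii}\ge\sum_{j\ne i}|D_{ij}|$ for all $i$.

**Lemma 5.** *Let $G\in\mathbb R^{k\times(k-s+1)}$ have full column rank. There are finitely many subspaces of dimension $s$ whose cone $\mathcal K$ contains every $Y\succeq0$ for which $G^\top YG$ is diagonally dominant.*

*Proof.* Let $r$ range over the vectors $\mathbf e_i$ and $\mathbf e_i\pm\mathbf e_j$ ($i<j$) of $\mathbb R^{k-s+1}$. Each subspace $V_r:=\{u:G^\top u\in\mathbb Rr\}$ has dimension $s$.

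By diagonal dominance, $D:=G^\top YG=\sum_rd_r\,rr^\top$ with all $d_r\ge0$. Put $H:=YGD^\dagger$, where $\dagger$ denotes the pseudoinverse. Then

$$
Y=(Y-YGD^\dagger G^\top Y)+\sum_rd_r(Hr)(Hr)^\top .
$$

The first term is a Schur complement. It is positive semidefinite and is annihilated by $G^\top$, so its range lies in every $V_r$. If $d_r>0$, then $r\in\operatorname{range}D$. So $G^\top Hr=r$, and $Hr\in V_r$. ∎

**Lemma 6.** *For $2\le s<k$ and every $F$, there are finitely many subspaces of dimension $s$ whose cone $\mathcal K$ contains $I-Q$ for every projector $Q$ of rank at most $s-1$, and contains $I-B(Z(x))$ for every $x\in P$ with $\operatorname{rank}Z(x)\ge s$.*

*Proof.* By Lemma 5, it suffices to find finitely many matrices $G$ such that each of these matrices $Y$ has some $G^\top YG$ diagonally dominant.

If $Y_0\succeq0$ has rank at least $k-s+1$, then some $G$ has $G^\top Y_0G=I$. That $G$ serves a neighborhood of $Y_0$. So finitely many $G$ serve any compact set of such matrices. This handles the matrices $I-Q$. For any fixed $\eta>0$, it also handles

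$$
\{I-B:\ 0\preceq B\preceq I,\ \operatorname{Tr}B=s,\ \lambda_{s+1}(B)\ge\eta\},
$$

because such a $B$ has at most $s-1$ eigenvalues equal to $1$.

Let $\alpha>0$ be the least value of $\lambda_{s+1}(\sum_{l\in S}v_lv_l^\top)$ over the sets $S$ of $s+1$ linearly independent rows. Put

$$
\kappa:=\|F\|_F^2/\alpha,\qquad L:=sk\kappa,\qquad\eta:=\frac1{\kappa(L+k)}.
$$

It remains to treat $Y=I-B$, where $B=B(Z)$, $Z=Z(x)$, and $\beta:=\lambda_{s+1}(B)=\lambda_{s+1}(Z)/\delta<\eta$.

Order the rows so that $x_1\ge\dots\ge x_n$. Let $i$ be least such that $v_1,\dots,v_i$ span $s+1$ dimensions. Let $E:=\operatorname{span}(v_1,\dots,v_{i-1})$, which has dimension $s$. We have $\lambda_{s+1}(Z)\ge\alpha x_i$. For a unit vector $u\in E^\perp$, only the rows $l\ge i$ contribute to $Zu$. Since $B^2\preceq Z^2/\delta^2$, we get

$$
\|Bu\|\le\|Zu\|/\delta\le x_i\|F\|_F^2/\delta\le\kappa\beta.\tag{4}
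$$

Only finitely many subspaces $E$ can occur. For each one, fix an orthonormal basis of $E$ and an orthonormal basis $u_1,\dots,u_{k-s}$ of $E^\perp$. Since $\operatorname{Tr}B=s$, the trace of $Y$ on $E$ equals the trace of $B$ on $E^\perp$. The latter is at least the sum of the $k-s$ least eigenvalues of $B$, and hence at least $\beta$. So some basis vector $u_0$ of $E$ has $u_0^\top Yu_0\ge\beta/s$.

Take $G:=(Lu_0,u_1,\dots,u_{k-s})$, which is one of finitely many matrices, and let $D:=G^\top YG$. Then $D_{00}\ge kL\kappa\beta$, while (4) gives $|D_{0j}|\le L\kappa\beta$ for $j\ge1$. So row $0$ is dominant. By (4), the remaining entries are within $\kappa\beta$ of those of the identity. So in row $j\ge1$, the diagonal entry exceeds the absolute off-diagonal sum by at least $1-\kappa\beta(L+k)>0$. ∎

Problem (3) has $2s-1$ cone constraints. Combining Proposition 3 with Lemmas 6 and 4, we get our upper bounds.

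**Theorem 7.** *Let $2\le s<k$. Every instance of DDFact has a formulation of order at most $s$. It also has a formulation with $O(k^2s\log s)$ blocks of order at most $s+1$ and $O(n)$ blocks of order $1$.*

In particular, for $s=2$, second-order cones and scalar logarithms suffice at every rank.

#### 4.2.2 An instance that needs order $s$

When the rows of $F$ are unit vectors, $\operatorname{Tr}Z(x)=s$ on $P$. We use the following estimate for such instances.

**Lemma 8.** *If $Z\succeq0$ and $\operatorname{Tr}Z=s$, then*

$$
\Gamma_s(Z)\le-\sum_{\ell:\,\lambda_\ell>1}(\lambda_\ell-1-\log\lambda_\ell)\le0,
$$

*and $\Gamma_s(Z)=0$ exactly when $Z\preceq I$.*

*Proof.* If $\operatorname{rank}Z<s$, then $\Gamma_s(Z)=-\infty$ and $Z\not\preceq I$. Otherwise, $\mathbf e^\top\hat\mu=s$, so $\Gamma_s(Z)=-\sum_i(\hat\mu_i-1-\log\hat\mu_i)$, and each term of this sum is nonnegative. The least entry $\delta$ of $\hat\mu$ is at most $1$, so every eigenvalue greater than $1$ occurs in $\hat\mu$. This proves the inequality. If $Z\preceq I$, then $\iota=0$ and $\hat\mu=\mathbf e$. ∎

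**Theorem 9.** *For all $2\le s<k$, there is a correlation matrix of rank $k$ and order $n=k+s-1$ for which every formulation of DDFact has a block of order at least $s$ with $c_j=0$.*

*Proof.* Fix distinct reals $\theta_1,\dots,\theta_{2s-1}$. Let $g(t):=R\,(1,t,\dots,t^{s-1})^\top$, where the invertible matrix $R$ is chosen so that $\sum_jg(\theta_j)g(\theta_j)^\top=I_s$. Any $2s-2\ge s$ of these vectors span $\mathbb R^s$, so $\bar x_j:=\|g(\theta_j)\|^2$ lies in $(0,1)$. The rows of $F$ are the $2s-1$ vectors $g(\theta_j)/\|g(\theta_j)\|$, padded with zeros, followed by $\mathbf e_{s+1},\dots,\mathbf e_k$.

Let $L_j$ be the Lagrange polynomials of the nodes $\theta_j$. The entries of $g(t)g(t)^\top$ have degree at most $2s-2$, so $g(t)g(t)^\top=\sum_jL_j(t)\,g(\theta_j)g(\theta_j)^\top$. For $t\in[0,1]$, define

$$
x_j(t):=\bar x_j\,(1-\eta L_j(t))\quad(j\le2s-1),\qquad x_j(t):=\frac{\eta\|g(t)\|^2}{k-s}\quad(j\ge2s).
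$$

Then

$$
Z(x(t))=\big(I_s-\eta\,g(t)g(t)^\top\big)\oplus\frac{\eta\|g(t)\|^2}{k-s}I_{k-s}.
$$

This matrix has trace $s$, so $\mathbf e^\top x(t)=s$. For a small fixed $\eta>0$, we have $x(t)\in P$ and $Z(x(t))\preceq I$ for all $t\in[0,1]$. By Lemma 8, the optimal set is $\mathcal C=\{x\in P:Z(x)\preceq I\}$, and it contains this curve.

Take any formulation. Its set of maximizers projects onto $\mathcal C$. By strict concavity of $\operatorname{ldet}$, every block with $c_j>0$ is constant on that set, and then so is $a$. Conversely, every feasible point with these values is a maximizer. So $\mathcal C$ is the projection of a set described by linear equations and by the blocks with $c_j=0$.

Take distinct $t_1,\dots,t_p\in[0,1]$. For an $(s-1)$-subset $S$, choose $u_S\in\mathbb R^s$ with $u_S^\top g(t)=\prod_{i\in S}(t-t_i)$, and pad it with zeros. The affine function $\ell_S(x):=u_S^\top(I-Z(x))u_S$ is nonnegative on $\mathcal C$, and

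$$
\ell_S(x(t))=\eta\prod_{i\in S}(t-t_i)^2 .
$$

Apply Lemma 1 with $r=s-1$, $z_i^\nu=x(t_i)$ and $\tau_i^\nu=1$. ∎

**Remark 10.** A term $\Gamma_{s'}(M(w))$, with $M(w)\succeq0$ of order $d$, can be replaced by $O(d)$ blocks of order at most $d$. To do so, use (3) with $\mathcal K=\mathbb S^d_+$. So allowing such terms does not reduce the least order, and it changes only the constant in Theorem 12 below.

Theorem 9 also shows that log-determinant terms of *any* order, together with linear constraints, cannot reproduce DDFact. It is noted in [PFLX, §5] that the NLP-Id bound can be computed as a natural bound. For the factorization bound with $2\le s<k$, there is in general no such reduction that preserves the objective function.

#### 4.2.3 Approximate formulations

The experiments in [PFLX] use an absolute tolerance of $0.05$, so we next allow an error. Let $\sigma$ be uniform on $\{\pm1\}^k$, and let $\mathcal E$ be a set of pairs of indices. For $e=\{i,j\}\in\mathcal E$, put $\chi_e(\sigma):=\sigma_i\sigma_j$. The next lemma recasts the method of [Fa21, SP23].

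**Lemma 11.** *Let $A_1,\dots,A_p$ map $\{\pm1\}^k$ to positive-semidefinite matrices of orders at most $d$. Put $\Lambda:=1296\,pd$ and $L:=6\log\Lambda\,\sqrt{2\log(4p\,9^d)}$. There is a function $q:\{\pm1\}^k\to\mathbb R$ with*

$$
\sum_{e\in\mathcal E}(\mathbb E[q\chi_e])^2\ge\frac{|\mathcal E|}4,\qquad-L\,\mathbb EA_j\preceq\mathbb E[qA_j]\preceq L\,\mathbb EA_j\quad(1\le j\le p).
$$

*Proof.* We use Bonami's inequality: $\|g\|_\alpha\le(\alpha-1)\|g\|_2$ for $\alpha\ge2$ and every $g$ of degree at most $2$ on the cube [OD14, Theorem 9.21].

By restricting to the range of $\mathbb EA_j$ and applying a congruence, we may assume that $\mathbb EA_j=I$. Let $\Omega$ be the event that $\operatorname{Tr}A_j\le\Lambda$ for all $j$. By Markov's inequality, $\Pr(\Omega^c)\le36^{-2}$. For signs $\zeta_e$, let $q_0:=\sum_e\zeta_e\chi_e$ and $q:=1_\Omega q_0$. By the inequalities of Bessel, Cauchy–Schwarz and Bonami,

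$$
\sum_e(\mathbb E[q\chi_e]-\zeta_e)^2\le\mathbb E[1_{\Omega^c}q_0^2]\le\tfrac1{36}\|q_0\|_4^2\le\tfrac14|\mathcal E| .
$$

The triangle inequality now gives the first claim, for all choices of signs.

Fix $j$ and a unit vector $u$. Let $a:=1_\Omega\,u^\top A_ju$ and $g:=\sum_e\mathbb E[a\chi_e]\chi_e$. Since $0\le a\le\Lambda$ and $\mathbb Ea\le1$,

$$
\|g\|_2^2=\mathbb E[ag]\le\|a\|_{\alpha/(\alpha-1)}\|g\|_\alpha\le\Lambda^{1/\alpha}(\alpha-1)\|g\|_2 .
$$

Taking $\alpha=1+\log\Lambda$ gives $\|g\|_2\le3\log\Lambda$.

Now choose the signs independently and uniformly. By Hoeffding's inequality, $u^\top\mathbb E[qA_j]u=\sum_e\zeta_e\mathbb E[a\chi_e]$ exceeds $L/2$ in absolute value with probability at most $1/(2p\,9^d)$. The unit sphere has a $\frac14$-net of at most $9^d$ points. The norm of a symmetric matrix is at most twice the greatest absolute value of its quadratic form on such a net. A union bound over the nets and over $j$ gives the second claim. ∎

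**Theorem 12.** *There is an absolute constant $c>0$ with the following property. For all integers $h\ge2$ and $K\ge1$, there is an instance of DDFact with $k=Kh$, $s=K(h-1)$ and $n=sh$ such that, for every $\varepsilon>0$, every $\varepsilon$-formulation with $N$ blocks of order at most $d$ satisfies*

$$
(d+\log N)\log^2(2Nd)\ \ge\ c\,\min\{h,\ K/\varepsilon\}.
$$

*Proof.* We construct two feasible points of the formulation whose average value is nearly optimal, and we show that their projections are not.

*The instance.* Split $\{1,\dots,k\}$ into $K$ groups of size $h$, and let $\mathcal E$ consist of the pairs within groups. For each $e=\{i,j\}\in\mathcal E$ with $i<j$, the matrix $F$ has the two rows $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$. For $y\in\mathbb R^{\mathcal E}$, let $x(y)$ give these rows the weights $(1\mp y_e)/h$. Let $Y$ be the symmetric matrix with entries $y_e$ on $\mathcal E$ and zeros elsewhere. Then

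$$
\mathbf e^\top x(y)=s,\qquad Z(x(y))=I-(I+Y)/h.\tag{5}
$$

For $y=\chi(\sigma)$, we have $x(y)\in P$, and $I+Y$ is a direct sum of positive-semidefinite rank-one matrices. So $f(x(\chi(\sigma)))=0$, by Lemma 8. Choose a feasible $w(\sigma)$ that projects to this point and has $\Phi(w(\sigma))\ge-\varepsilon$. Let $\bar w:=\mathbb Ew(\sigma)$.

*Two feasible points.* Let $\bar M_j:=M_j(\bar w)$. Its range contains the range of each $M_j(w(\sigma))$, and it is the whole space when $c_j>0$. On that range, define

$$
\Delta_j(\sigma):=\bar M_j^{-1/2}M_j(w(\sigma))\bar M_j^{-1/2}-I .
$$

Write $\Delta_j=\Delta_j^+-\Delta_j^-$, in positive and negative parts. Since $\mathbb E\Delta_j=0$ and $\Delta_j\succeq-I$, we have $H_j:=\mathbb E\Delta_j^+=\mathbb E\Delta_j^-\preceq I$.

Apply Lemma 11 to the $2N$ maps $\Delta_j^\pm$. Put $t:=1/(4L)$ and

$$
w^\pm:=\bar w\pm t\,\mathbb E[q(\sigma)(w(\sigma)-\bar w)]\in\mathcal L,\qquad D_j:=t\,\mathbb E[q\Delta_j].
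$$

Then $-H_j/2\preceq D_j\preceq H_j/2$, and $M_j(w^\pm)=\bar M_j^{1/2}(I\pm D_j)\bar M_j^{1/2}$. So both points are feasible.

*Their values in the formulation.* Fix $j$ with $c_j>0$. Comparing diagonal entries in an eigenbasis of $D_j$ gives $\|D_j\|_F\le\|H_j\|_F/2$. For $\lambda>-1$, we have $\lambda-\log(1+\lambda)\ge\min\{\lambda,0\}^2/2$. Together with Jensen's inequality and $\mathbb E\operatorname{Tr}\Delta_j=0$, this gives

$$
\|D_j\|_F^2\le\tfrac14\mathbb E\|\Delta_j^-\|_F^2\le-\tfrac12\mathbb E\operatorname{ldet}(I+\Delta_j).
$$

The eigenvalues of $D_j$ lie in $[-\frac12,\frac12]$, so

$$
\tfrac12\operatorname{ldet}(I-D_j^2)\ge-\|D_j\|_F^2\ge\mathbb E\operatorname{ldet}(I+\Delta_j).
$$

Multiply by $c_j$, sum over $j$, and add $\Phi(\bar w)$. We obtain

$$
\tfrac12\big(\Phi(w^+)+\Phi(w^-)\big)\ge\mathbb E\,\Phi(w(\sigma))\ge-\varepsilon .
$$

Now let $y_e:=\mathbb E[q\chi_e]$, so that $\pi(w^\pm)=x(\pm ty)$. By the first condition on an $\varepsilon$-formulation,

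$$
f(x(ty))+f(x(-ty))\ge-4\varepsilon.\tag{6}
$$

In particular, both points lie in $P$, and so $|ty_e|\le1$ for all $e$.

*Their true values.* Let $\nu\in\mathbb R^k$ list the eigenvalues of $Y$. Then $\|\nu\|^2=2\|y\|^2\ge|\mathcal E|/2=k(h-1)/4$. By (5), the eigenvalues of $Z(x(\pm ty))$ are $1+(\mp t\nu_i-1)/h$. They are at most $2$, because $t|\nu_i|\le h-1$. On $[1,2]$, we have $\lambda-1-\log\lambda\ge(\lambda-1)^2/4$. So Lemma 8 and (6) give

$$
4\varepsilon\ge\frac1{4h^2}\sum_i\max\{t|\nu_i|-1,0\}^2 .
$$

Suppose that $t^2(h-1)\ge16$. Then the square root of the sum is at least $t\|\nu\|-\sqrt k\ge t\sqrt{k(h-1)}/4$, and so $4\varepsilon\ge t^2K/128$. In every case, therefore,

$$
16L^2=t^{-2}\ge\min\Big\{\frac{h-1}{16},\ \frac K{512\,\varepsilon}\Big\}.
$$

Finally, $L^2=O\big((d+\log N)\log^2(2Nd)\big)$. ∎

Taking $K=1$, and then $K=h-1$, gives the following.

**Corollary 13.**

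*(a) For every $s$, there is an instance with $k=s+1$ and $n=s(s+1)$ for which every $(1/s)$-formulation with $s^{O(1)}$ blocks has order $\Omega(s/\log^2s)$.*

*(b) For every perfect square $s$, there is an instance with $k=s+\sqrt s$ and $n=s(\sqrt s+1)$ for which every $1$-formulation with $s^{O(1)}$ blocks has order $\Omega(\sqrt s/\log^2s)$. Every $1$-formulation of order at most $2$ has $\exp(\Omega(s^{1/6}))$ blocks.*

By Theorem 7, part (a) is tight up to the factor $\log^2s$. Part (b) covers the tolerance $0.05$. These statements are asymptotic, and our constant $c$ is too small to give information at the sizes tested in [PFLX].

### 4.3 The BQP bound

For $\gamma>0$, the BQP bound maximizes

$$
f(x,X):=\operatorname{ldet}\big(\gamma C\circ X+\operatorname{Diag}(\mathbf e-x)\big)-s\log\gamma\tag{BQP}
$$

over $\mathcal W:=\{(x,X):\mathbf e^\top x=s,\ X\mathbf e=sx,\ \operatorname{diag}X=x,\ X\succeq xx^\top\}$. Here $\circ$ is the entrywise product. We consider formulations of $f$ as a function of both $x$ and $X$.

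Let $x^0$ be the indicator vector of $\{1,\dots,s\}$, and let $\sigma:=2x^0-\mathbf e$. On the space $\mathbf e^\perp$, define $\omega(y,z):=\sum_i\sigma_iy_iz_i$ and $\omega(y):=\omega(y,y)$. We call $z\in\mathbf e^\perp$ *admissible* if $\omega(z)=0$ and the linear form $\omega(z,\cdot)$ is nonzero on $\mathbf e^\perp$.

**Lemma 14.** *Let $n\ge5$ and $2\le s\le n-2$. There are infinitely many admissible vectors, any $n-1$ of which are linearly independent.*

*Proof.* The form $\omega$ is the restriction of a nondegenerate form to a hyperplane, so its rank is at least $n-2\ge3$. The vector $z:=\mathbf e_1-\mathbf e_2+\mathbf e_{n-1}-\mathbf e_n$ is admissible. The polynomial map $y\mapsto\omega(y)z-2\omega(z,y)y$ sends $\mathbf e^\perp$ into the zero set of $\omega$.

Suppose that finitely many proper subspaces of $\mathbf e^\perp$ covered this zero set. A product of nonzero polynomials is nonzero, so a single nonzero linear form $\ell$ would vanish on the image of the map. That is,

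$$
\ell(z)\,\omega(y)=2\,\omega(z,y)\,\ell(y)\qquad(y\in\mathbf e^\perp).
$$

The right side is a nonzero polynomial. So $\ell(z)\ne0$, and $\omega$ has rank at most $2$, a contradiction.

We can therefore choose zeros of $\omega$ one at a time. Each one avoids the kernel of $\omega$ and every span of at most $n-2$ earlier vectors. ∎

**Theorem 15.** *Let $C\succ0$, $\gamma>0$, $n\ge5$ and $2\le s\le n-2$. The least order of a formulation of $f(x,X)$ is $n-1$.*

*Proof.* On $\mathcal W$, we have $x\in[0,1]^n$ and, by the Schur product theorem, $C\circ X\succeq\lambda_n(C)\operatorname{Diag}(x)$. So the matrices in the objective form a compact set of positive-definite matrices.

*Lower bound.* In any formulation, the feasible points with finite value project onto $\mathcal W$. They are dense in the feasible set, and $\mathcal W$ is closed. So the whole feasible set projects onto $\mathcal W$.

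For small $y\in\mathbf e^\perp$, put

$$
x_i(y):=\tfrac12\Big(1+\sigma_i\sqrt{1-4y_i^2}\Big),\qquad X(y):=x(y)x(y)^\top+yy^\top .
$$

Then $x_i(1-x_i)=y_i^2$, so $(x(y),X(y))\in\mathcal W$ exactly when $\mathbf e^\top x(y)=s$. Moreover,

$$
x(y)=x^0+O(\|y\|^2),\qquad\mathbf e^\top x(y)=s-\omega(y)+O(\|y\|^4).
$$

Let $z$ be admissible, and choose $z'\in\mathbf e^\perp$ with $\omega(z,z')\ne0$. For each small $\theta>0$, the numbers $\omega(z\pm\theta z')$ have opposite signs. So for all sufficiently small $\epsilon>0$, the intermediate value theorem gives $\theta'\in[-\theta,\theta]$ with $\mathbf e^\top x(\epsilon(z+\theta'z'))=s$. Letting $\theta\to0$, we obtain $\epsilon_\nu\to0$ and points $(x(y^\nu),X(y^\nu))\in\mathcal W$ with $y^\nu/\epsilon_\nu\to z$.

For $u\in\mathbb R^n$, let

$$
\ell_u(x,X):=u^\top(X-xx^\top)u+\big(u^\top(x-x^0)\big)^2 .
$$

The terms quadratic in $x$ cancel, so $\ell_u$ is affine. It is nonnegative on $\mathcal W$. Along the points above, $\epsilon_\nu^{-2}\ell_u\to(u^\top z)^2$.

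Take $z_1,\dots,z_p$ from Lemma 14. For each $(n-2)$-subset $S$, take a nonzero $u_S\in\mathbf e^\perp$ orthogonal to the $z_i$ with $i\in S$. Then $u_S^\top z_i=0$ exactly when $i\in S$. Lemma 1, with $r=n-2$, gives a block of order at least $n-1$.

*Upper bound.* Let $W:=\begin{pmatrix}1&x^\top\\ x&X\end{pmatrix}$, indexed by $0,\dots,n$. The equations of $\mathcal W$ give $W\,(-s,\mathbf e^\top)^\top=0$. So $W\succeq0$ exactly when its principal submatrix on $0,\dots,n-1$ is positive semidefinite.

In that submatrix, subtract row and column $1$ from row and column $0$. The $(0,1)$ entry becomes $x_1-X_{11}=0$. By one step of Cholesky elimination, such a matrix is positive semidefinite exactly when it is a sum of two positive-semidefinite matrices, one vanishing on row $1$ and the other on row $0$. This standard splitting gives two blocks of order $n-1$.

It remains to represent the objective. Every positive-definite matrix is interior to a congruent image of the diagonally dominant cone, which is generated by finitely many rank-one matrices. By compactness, there are vectors $a_1,\dots,a_p$ such that

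$$
\gamma C\circ X+\operatorname{Diag}(\mathbf e-x)=\sum_iy_ia_ia_i^\top
$$

has a solution $y\ge0$ at every point of $\mathcal W$. Add $y$ and these linear constraints, and apply Proposition 2. This uses only blocks of order at most $2$. ∎

## 5 Next steps

Three questions remain open.

1. The number of blocks in our order-$s$ formulation depends on $F$ and comes from a compactness argument. We do not know whether polynomially many blocks of order $s$ suffice, as they do for order $s+1$.
2. At a fixed tolerance and with polynomially many blocks, we place the worst-case order for the factorization bound only between $\Omega(\sqrt s/\log^2s)$ and $s+1$.
3. Theorem 15 retains $X$, as is needed if cuts in $X$ are to be added. It does not decide whether much smaller blocks can represent the function $x\mapsto\max_Xf(x,X)$.
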